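\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\RE{\mathbb{R}}
\newcommand\rd{\mathrm{d}}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{Global stability of an observer-based predictor \\ for a SIR model with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mondi\'e and Casta\~nos proposed a predictor for a SIR model with known parameters and known
input and output delays. They proved local asymptotic stability, assuming a bound on the infected
fraction and three matrix inequalities. We prove that the same predictor is globally exponentially
stable, and input-to-state stable with respect to multiplicative measurement errors, whenever its
positive gains satisfy $(\alpha_1+3\alpha_2/\alpha_1)\beta_{\max}h<3/2$. Here $h$ is the total delay and
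$\beta_{\max}$ bounds the transmission rate. Such gains exist for every delay, and no bound on the
infected fraction is needed. The constant $3/2$ cannot be increased if the minimal transmission rate is allowed
to be arbitrarily small. We also give a necessary and sufficient condition for local exponential
stability. This condition does not imply global stability of the original predictor, but it does
once one term of the predictor is clipped.
\end{abstract}

\section{Introduction}

An authority that manages an epidemic sees the infections late, and its decisions act late. A
feedback policy, such as the time-optimal law of~\cite{angulo}, must therefore be evaluated on a
prediction of the state. The prediction starts from a guess that may be wrong by orders of magnitude,
and it is fed with data that may miss most of the cases. A guarantee that covers only small errors
says little about this situation.

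Observer-based predictors~\cite{najafi} are attractive because they consist of a copy of the
model and a delayed output injection. For nonlinear systems, global results with long delays are
usually obtained by chaining several such copies. Ahmed-Ali, Karafyllis and
Lamnabhi-Lagarrigue~\cite{ahmedali} and, recently, Yu and Lin~\cite{yulin} construct chains for globally
Lipschitz systems, with a length that grows in proportion to the delay. For epidemic
models, observers are designed in~\cite{niazi}, and the effect of a given prediction error on
safety is quantified in~\cite{molnar}.

The closest work is that of Mondi\'e and Casta\~nos~\cite{MC}.\footnote{See also~\cite{CM}. Our
comparisons refer to the statements in~\cite{MC}.} They introduced a single two-dimensional
predictor for the SIR model, driven by the logarithm of the measurement. They embedded its
linearized error dynamics in a polytope with three vertices, assuming that the infected fraction
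stays below a level $\bar I$. Their main theorem gives local asymptotic stability when three linear
matrix inequalities (LMIs), one per vertex, have a common solution. They also obtain ultimate
boundedness for small measurement errors.

We strengthen that theorem in three ways. First, under an explicit condition on the gains, the
unmodified predictor is globally exponentially stable and tolerates bounded errors of any size
in the logarithm of the measurement (Theorem~\ref{thm:global}). The condition involves no $\bar I$ and
can be met for every delay. In contrast, we show that for each $\bar I>0$ the three LMIs are infeasible
for all gains once the delay is long. Second, local exponential stability is equivalent to the
exponential stability of a single vertex (Theorem~\ref{thm:exact}). One of the three LMIs is thus enough, and it even gives
global stability if one term of the predictor is clipped. Without the clip, local stability does not
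imply global stability (Proposition~\ref{prop:diverge}). Third, we find the exact ranges of the first
gain and of the ratio of the gains for which stability under all inputs can be achieved, when only
an upper bound on the transmission rate is prescribed (Theorem~\ref{thm:sharp}).

The obstacle to a global result is a term of the error dynamics that grows exponentially with the
error. We regard it as a nonnegative damping of unknown size, and we bound the error by comparison
with one extremal solution. Comparison with extremal solutions is the idea behind the scalar $3/2$
theorem of Myshkis, Lillo and Yorke~\cite{myshkis,lillo,yorke}; see~\cite{SB} for a recent account
and~\cite{BBD,BDS} for second-order equations. Here the comparison has to be uniform in the damping.
It confines the error to a fixed ball, where the remaining nonlinearity is integrable because
the susceptible population is finite.

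Sections~\ref{sec:problem} and~\ref{sec:predictor} recall the model and the predictor. The
condition on the gains is developed in Section~\ref{sec:tune}. Section~\ref{sec:stab} contains the
stability theorems and the comparison with the LMIs, and Section~\ref{sec:noise} treats
underreporting. The case study of~\cite{MC} serves as an example throughout.

\paragraph{Notation.}
Delays $\eta(\tau)$ are continuous and take values in $[0,\bar\eta]$. We write
$x^\eta(\tau)=x(\tau-\eta(\tau))$. The norm of a vector is Euclidean, and
$\|x_\tau\|=\sup_{s\in[\tau-\bar\eta,\tau]}\|x(s)\|$. Initial functions are bounded and piecewise
continuous, with a jump allowed at the initial time. A system is \emph{globally exponentially stable
with rate $\lambda>0$} if, for some $K$,
\begin{equation} \label{eq:ges}
 \|x(\tau)\|\le Ke^{-\lambda(\tau-\tau_0)}\|x_{\tau_0}\| \;, \quad \tau\ge\tau_0\ge0 \;,
\end{equation}
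for all initial times and functions. It is \emph{locally} so if~\eqref{eq:ges} holds whenever
$\|x_{\tau_0}\|$ is below a positive threshold independent of $\tau_0$. For linear systems the two
notions coincide.

\section{Problem statement} \label{sec:problem}

The model is
\begin{equation} \label{eq:sir}
\begin{aligned}
 \frac{\rd}{\rd t}S(t) &= -\beta(t-h_1)S(t)I(t) \\
 \frac{\rd}{\rd t}I(t) &= (\beta(t-h_1)S(t)-\gamma)I(t) \\
 y(t) &= m(t-h_2)I(t-h_2) \;.
\end{aligned}
\end{equation}
The recovery rate $\gamma>0$, the delays $h_1,h_2\ge0$ and the input $\beta$ are known. We set
$h=h_1+h_2$. An \emph{admissible input} is a measurable function $\beta$ with values in
$[\beta_{\min},\beta_{\max}]$, where $\beta_{\min}>0$. An \emph{epidemic} is a solution
of~\eqref{eq:sir} on $[-h,\infty)$ with $S,I>0$ and $S+I\le1$. The reporting rate $m>0$ is
unknown, with $\ln m$ measurable and bounded. Exact measurements correspond to $m\equiv1$.

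The task is to estimate $(S(t+h_1),I(t+h_1))$ at time $t$. We do not specify how $\beta$ is
generated, so the results apply along any closed-loop solution whose input is admissible.

Our example is the Mexico City scenario of~\cite{MC}, in which $\gamma=1/7$,
$\beta_{\max}=1.7/7$, $h_1=3$ and $h_2=7$, with time in days.

\section{Observer-based predictor} \label{sec:predictor}

The predictor of~\cite{MC} is
\begin{equation} \label{eq:predictor}
\begin{aligned}
 \frac{\rd}{\rd t}\hat S(t) &= -\beta(t)\left(\hat S(t)\hat I(t)
   -\alpha_2\ln\frac{y(t)}{\hat I(t-h)}\right) \\
 \frac{\rd}{\rd t}\hat I(t) &= \left(\beta(t)\hat S(t)-\gamma
   +\beta(t)\alpha_1\ln\frac{y(t)}{\hat I(t-h)}\right)\hat I(t) \;,
\end{aligned}
\end{equation}
with $\hat S\in\RE$ and $\hat I>0$. The gains $\alpha=(\alpha_1,\alpha_2)^\top$ are positive
throughout. Define
\begin{displaymath}
 z=\ln\frac{\hat I(t-h_1)}{I(t)} \;, \quad v=\hat S(t-h_1) \;, \quad w=v-S(t) \;.
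\end{displaymath}
The prediction error is $\varepsilon=(z,w)^\top$, which differs from that of~\cite{MC} only in sign.
Following~\cite{MC}, we use the time $\tau=\int_0^t\beta(s-h_1)\rd s$ and denote $\rd/\rd\tau$ by a dot.
The delay becomes $\eta(\tau)=\int_{t-h}^t\beta(s-h_1)\rd s$, so $\bar\eta$ can be any positive
number with $\bar\eta\ge\beta_{\max}h$. With $d(\tau)=\ln m(t-h)$, the error obeys
\begin{equation} \label{eq:error}
\begin{aligned}
 \dot z &= w-\alpha_1(z^\eta-d) \\
 \dot w &= -kw-\alpha_2(z^\eta-d)-S(k-I) \;, \qquad k=Ie^z \;.
\end{aligned}
\end{equation}
In terms of $v$, the same equations read
\begin{equation} \label{eq:error_v}
\begin{aligned}
 \dot z &= v-\alpha_1(z^\eta-d)-S \\
 \dot v &= -kv-\alpha_2(z^\eta-d) \;.
\end{aligned}
\end{equation}
Since $k\ge0$, the derivative of $|v|$ is at most $\alpha_2|z^\eta-d|$. Gronwall's inequality then bounds
the solutions on bounded intervals, independently of $k$. In particular, they exist for all future times.

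Both~\eqref{eq:error} and~\eqref{eq:error_v} are forced versions of the linear system
\begin{equation} \label{eq:damped}
 \dot z=v-\alpha_1z^\eta \;, \qquad \dot v=-k(\tau)v-\alpha_2z^\eta \;,
\end{equation}
in which we let $k\ge0$ be any locally bounded measurable function. For $k\equiv0$ this is
\begin{equation} \label{eq:vertex}
 \dot x=C_1x+B_1x^\eta \;, \qquad
 C_1=\begin{pmatrix}0&1\\0&0\end{pmatrix} \;, \quad
 B_1=\begin{pmatrix}-\alpha_1&0\\-\alpha_2&0\end{pmatrix} \;,
\end{equation}
the first vertex of the polytope of~\cite{MC}.

\section{Tuning the predictor gains} \label{sec:tune}

Introduce the normalized gains
\begin{displaymath}
 a=\alpha_1\bar\eta \;, \qquad b=\alpha_2\bar\eta^2 \;, \qquad c=b/a \;.
\end{displaymath}
Rescaling $\tau$ and $v$ turns~\eqref{eq:damped} into a system of the same form with
$\bar\eta=1$ and gains $(a,b)$. Our criterion is based on its solution $(\phi,\nu)$ without damping and with
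maximal delay:
\begin{equation} \label{eq:template}
\begin{gathered}
 \dot\phi(\tau)=\nu(\tau)-a\phi(\tau-1) \;, \quad \dot\nu(\tau)=-b\phi(\tau-1) \;, \quad \tau>0 \;, \\
 \phi(\tau)=-1 \ \text{ for } \tau\le0 \;, \quad \nu(0)=0 \;.
\end{gathered}
\end{equation}
Until $\phi(\tau-1)$ turns positive, $\nu$ increases and $\dot\phi\ge\nu>0$. Hence it does
turn positive. If $\dot\phi$ stayed positive forever, then $\nu$, and with it $\dot\phi$, would tend to
$-\infty$. So $\dot\phi$ has a first positive zero $T$, and $\phi(T-1)>0$. We call
\begin{displaymath}
 \rho=\rho(a,b)=\phi(T)>0
\end{displaymath}
the \emph{overshoot}. It is found in finitely many steps, since $\phi$ is a polynomial between
consecutive integers. From $\dot\nu=c(\dot\phi-\nu)$ we also get
\begin{equation} \label{eq:nu}
 0\le\nu\le c(1+\phi) \quad \text{on } [0,T] \;.
\end{equation}

The condition for global stability will be $\rho<1$. It can often be checked by inspection.

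\begin{prop} \label{prop:tune}
 (a) We have $\rho<1$ whenever
 \begin{equation} \label{eq:rule}
  \left(\alpha_1+3\frac{\alpha_2}{\alpha_1}\right)\bar\eta<\frac32 \;.
 \end{equation}
 (b) For each $c\in(0,1)$, we have $\rho(a,ac)<1$ for all sufficiently small $a>0$.
\end{prop}

\begin{proof}
 Let $p=\dot\phi$, with $p=0$ at negative times, and set
 \begin{displaymath}
  \Delta(\tau)=\phi(\tau)-\phi(\tau-1) \;, \quad E=p^2+b\phi^2 \;, \quad r=\phi(T-1)=\nu(T)/a \;.
 \end{displaymath}
 Almost everywhere on $(0,T)$,
 \begin{equation} \label{eq:energy}
  \dot p=-b\phi(\tau-1)-ap(\tau-1) \;, \qquad \dot E=2ap\,\big(c\Delta-p(\tau-1)\big) \;.
 \end{equation}
 To prove (a), suppose that $a+3c<3/2$ and $\rho\ge1$.

 \emph{Case $a\ge1$.} We use the estimate behind the scalar $3/2$ theorem. Put $F=c(1+\rho)/a$,
 $N=1+F$ and $u=\phi-F$. Up to time $T$ we have $u\ge-N$. By~\eqref{eq:nu},
 $\dot u\le-au(\tau-1)\le aN$ on $(0,T]$, and $u(T-1)\le0$. If $u(T)>0$, then $u(\tau_1)=0$ for some
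 $\tau_1\in[T-1,T)$, and $-u(\tau_1-s)\le N\min\{1,as\}$ for $s\ge0$. Therefore
 \begin{displaymath}
  u(T)\le aN\int_0^1\min\{1,as\}\rd s=N\left(a-\tfrac12\right) \;,
 \end{displaymath}
 which also holds if $u(T)\le0$. It follows that
 \begin{displaymath}
  1+\rho=N+u(T)\le N\left(a+\tfrac12\right)\le a+\tfrac12+\tfrac32c(1+\rho) \;.
 \end{displaymath}
 Since $1+\rho\ge2$ and $3c/2<1$, we get $2-3c\le a+1/2$, a contradiction.

 \emph{Case $a<1$.} Here $c<1/2-a/3$ and $b<a/2-a^2/3\le3/16$. By~\eqref{eq:energy}
 and~\eqref{eq:nu}, $\dot p\le\dot\nu\le cp$. Hence $c\Delta\le(e^c-1)p(\tau-1)\le p(\tau-1)$ on
 $(1,T]$, so $E$ is nonincreasing there. On $[0,1]$ we have $p=a+b\tau$, and $E$ increases from
 $a^2+b$ by the amount $\mu a^2$, where
 \begin{displaymath}
  \mu=b(1+c/2)^2\le\tfrac{25}{16}b<\tfrac3{10} \;.
 \end{displaymath}
 Thus $\bar p=\max_{[0,T]}p$ satisfies
 \begin{equation} \label{eq:pbar}
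  \bar p^2\le a^2+b+\mu a^2\le\tfrac{29}{30}a^2+\tfrac12a \;.
 \end{equation}

 For $x\in(0,1)$, let $p_\pm(x)$ be the value of $p$ at the time in $[0,T]$ when $\phi=\pm x$. If the level $-x$ is
 reached after time $1$, then $p_+\le p_-$. Otherwise $p_+^2\le p_-^2+\mu a^2\le(1+\mu)p_-^2$, so
 $1/p_+\ge(1-\mu/2)/p_-$. The levels of the second kind are crossed within one unit of time, whence
 \begin{displaymath}
  \int_0^T\phi\,\rd\tau\ge\int_0^1x\left(\frac1{p_+(x)}-\frac1{p_-(x)}\right)\rd x\ge-\frac\mu2 \;.
 \end{displaymath}
 Consequently $r=-c\int_{-1}^{T-1}\phi\,\rd\tau\le c(1+\rho+\mu/2)$. On $[T-1,T]$ we have
 $-\dot p\le br+a\bar p$, and $p(T)=0$. This gives $\rho-r\le(br+a\bar p)/2$, and so
 \begin{displaymath}
  \rho\le c\left(1+\tfrac b2\right)\left(1+\rho+\tfrac\mu2\right)+\tfrac12a\bar p \;.
 \end{displaymath}
 The coefficient of $\rho$ on the right is less than $1$, so the inequality remains true with $\rho$
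 replaced by $1$. Moreover,
 $(1+\frac b2)(2+\frac\mu2)\le2+b+\frac{35}{32}\cdot\frac{25}{32}b\le2+2b$. We obtain
 $\frac23a<1-2c\le a(2c^2+\bar p/2)$, and then
 \begin{displaymath}
  \bar p>\tfrac43-4c^2>\tfrac43-\left(1-\tfrac23a\right)^2\ge\tfrac13+\tfrac89a \;.
 \end{displaymath}
 This contradicts~\eqref{eq:pbar}, because $(\frac13+\frac89a)^2-\frac{29}{30}a^2-\frac12a$ is
 concave and is positive at $a=0$ and at $a=1$.

 To prove (b), fix $c$ and let $\delta=\sqrt b\to0$. The functions $\Phi(s)=\phi(s/\delta)$ and
 $\Psi(s)=\nu(s/\delta)/\delta$ solve $\Phi'=\Psi-(\delta/c)\Phi(s-\delta)$ and
 $\Psi'=-\Phi(s-\delta)$. Hence $(\Phi,\Phi')\to(-\cos s,\sin s)$ uniformly on $[0,4]$. As
 $\phi(T)>0$, it follows that $\delta T\to\pi$. Each of $p(\tau)$, $p(\tau-1)$ and $\Delta(\tau)$ equals
 $\delta(\sin\delta\tau+o(1))$, uniformly on $[0,T]$. Integrating $\dot E$ over $[0,T]$ yields
 \begin{displaymath}
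  b(\rho^2-1)=a^2+a\delta\big(\pi(c-1)+o(1)\big) \;.
 \end{displaymath}
 Since $a=\delta^2/c$, the right-hand side is eventually negative.
\end{proof}

For any delay, the gains $\alpha_1=1/(2\bar\eta)$ and $\alpha_2=1/(8\bar\eta^2)$
satisfy~\eqref{eq:rule}. In the example, the gains chosen in~\cite{MC} are
$\alpha=(0.115,\,0.005)^\top$. They satisfy~\eqref{eq:rule} for $\bar\eta\le6.1$, which covers total delays
of up to $25$ days.

\section{Stability of the predictor} \label{sec:stab}

We first record a standard perturbation estimate.

\begin{lemma} \label{lem:pert}
 Let $A$ be measurable and locally bounded, and let $\dot x=A(\tau)x+B_1x^\eta$ satisfy~\eqref{eq:ges} with constants
 $K_0,\lambda$. When a locally integrable forcing term $f$ is added, the solutions satisfy
 \begin{equation} \label{eq:voc}
  \|x(\tau)\|\le K_0e^{-\lambda(\tau-\tau_0)}\|x_{\tau_0}\|
   +K_0\int_{\tau_0}^\tau e^{-\lambda(\tau-s)}\|f(s)\|\rd s \;.
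 \end{equation}
 If also $\|f(\tau)\|\le\ell(\tau)\|x(\tau)\|+F$, with $\ell\ge0$, $\int_{\tau_0}^\infty\ell\le\Lambda$ and a constant $F\ge0$, then
 \begin{equation} \label{eq:gron}
  \|x(\tau)\|\le K_0e^{K_0\Lambda}\left(e^{-\lambda(\tau-\tau_0)}\|x_{\tau_0}\|+F/\lambda\right) \;.
 \end{equation}
\end{lemma}

Inequality~\eqref{eq:voc} follows from the variation-of-constants formula~\cite[Ch.~6]{hale}, since
\eqref{eq:ges} bounds the fundamental matrix. Gronwall's inequality, applied to
$e^{\lambda\tau}\|x(\tau)\|$, then gives~\eqref{eq:gron}.

\subsection{Global stability}

In the next lemma, and in the proof of the one after it, system~\eqref{eq:damped} is normalized to $\bar\eta=1$.
With $\zeta=z-v/c$ it becomes
\begin{equation} \label{eq:zeta}
 \dot z=c(z-\zeta)-az^\eta \;, \qquad \dot\zeta=(c+k)(z-\zeta) \;.
\end{equation}
Thus $\zeta$ is a weighted average of its initial value and of the past values of $z$. The damping
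affects only the weights.

\begin{lemma} \label{lem:barrier}
 Let $L=T+1+3/(a\rho)$ and $\tau_1\ge\tau_0+L$. Let $(z,\zeta)$ solve~\eqref{eq:zeta} on
 $[\tau_0,\tau_1]$. If $z$ is continuous with $|z|\le M$ on $[\tau_0-1,\tau_1]$, and
 $|\zeta(\tau_0)|\le M$, then $|z(\tau_1)|\le\rho M$.
\end{lemma}

\begin{proof}
 By linearity, it suffices to show that the strict bounds $|z|<1$ and $|\zeta(\tau_0)|<1$ imply
 $z(\tau_1)\le\rho$. These bounds give $|\zeta|<1$ and $v<2c$ on $[\tau_0,\tau_1]$. Note that $z$ is continuously
 differentiable on this interval.

 There is a time $\tau_*\in[\tau_0+T,\tau_1]$ with $z(\tau_*)\le\rho$. Otherwise, after $\tau_0+T+1$
 we would have $z^\eta>\rho$, and $\dot v\le-b\rho$ wherever $v\ge0$. After a further time
 $2/(a\rho)$, $v$ would be and remain nonpositive. Then $\dot z\le-a\rho$ would make $z$ negative by
 the time $\tau_0+L$, a contradiction.

 Since $\phi$ is an increasing bijection from $[0,T]$ to $[-1,\rho]$, we can define the continuous
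 functions
 \begin{displaymath}
  \theta(\tau)=\phi^{-1}\big(\min\{z(\tau),\rho\}\big)\in(0,T] \;, \qquad \sigma(\tau)=\tau-\theta(\tau) \;.
 \end{displaymath}
 Call $\tau\in[\tau_0,\tau_1]$ a \emph{record} if
 \begin{displaymath}
  z(\tau)\le\rho \quad\text{and}\quad \sigma(\tau)=\max_{[\tau_0,\tau]}\sigma\ge\tau_0 \;.
 \end{displaymath}
 A maximizer $\tau$ of $\sigma$ on $[\tau_0,\tau_*]$ is a record. Indeed,
 $\sigma(\tau)\ge\tau_*-T\ge\tau_0$, while $z(\tau)>\rho$ would give $\sigma(\tau)=\tau-T<\tau_*-T$.
 The records form a closed set, so there is a last one, which we call $\tau$. It remains to show that
 $\tau=\tau_1$.

 Write $\theta$ and $\sigma$ for the values at $\tau$. For $s\in[\sigma,\tau]$, the record property
 gives $\theta(s)\ge s-\sigma$. For $s\le\sigma$ we have $\phi(s-\sigma)=-1$. Therefore
 \begin{equation} \label{eq:below}
  z(s)\ge\phi(s-\sigma) \;, \quad s\in[\tau_0-1,\tau] \;,
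 \end{equation}
 with equality at $s=\tau$. In particular, $z^\eta(\tau)\ge\phi(\theta-1)$. The function
 $\xi=\phi-\nu/c$ satisfies $\xi(0)=-1$ and $\dot\xi=c(\phi-\xi)=\nu\ge0$ on $[0,T]$. By~\eqref{eq:below},
 the difference $D(s)=\zeta(s)-\xi(s-\sigma)$ satisfies, on $[\sigma,\tau]$,
 \begin{displaymath}
  \dot D\ge(c+k)\big(z(s)-\zeta(s)-\phi(s-\sigma)+\xi(s-\sigma)\big)\ge-(c+k)D \;.
 \end{displaymath}
 Since $D(\sigma)>0$, we have $D(\tau)>0$, and so
 \begin{displaymath}
  \dot z(\tau)<c\big(\phi(\theta)-\xi(\theta)\big)-a\phi(\theta-1)=\dot\phi(\theta) \;.
 \end{displaymath}

 Suppose that $\tau<\tau_1$. If $\theta<T$, then $z(\tau+\delta)<\phi(\theta+\delta)$ for all small
 $\delta>0$. If $\theta=T$, then $\dot z(\tau)<0$. In both cases $z(\tau+\delta)<\rho$ and
 $\sigma(\tau+\delta)>\sigma(\tau)$ for all small $\delta>0$. A maximizer of $\sigma(\cdot)$ on a short
 interval $[\tau,\tau+\delta]$ is then a later record, a contradiction.
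\end{proof}

\begin{lemma} \label{lem:damped}
 If $\rho<1$, then~\eqref{eq:damped} satisfies~\eqref{eq:ges} with constants $K_0,\lambda$ that
 depend only on $\alpha$ and $\bar\eta$, and not on $k(\cdot)$ or $\eta(\cdot)$.
\end{lemma}

\begin{proof}
 Shift the initial time to $0$. By the growth bound noted after~\eqref{eq:error_v}, we have $|z|,|\zeta|\le M$ on
 $[0,1+L]$, where $M$ is the norm of the initial function times a constant that depends only on $a$ and $b$. For
 $\tau\ge1+L$, Lemma~\ref{lem:barrier} gives
 $|z(\tau)|\le\rho\max\{M,\max_{[0,\tau]}|z|\}$. As $\rho<1$, we get $|z|\le M$, and then $|\zeta|\le M$,
 on $[0,\infty)$.

 Now suppose that $|z|\le M$ on $[\tau_0-1,\infty)$ and $|\zeta|\le M$ on $[\tau_0,\infty)$, for some $M$ and some
 $\tau_0\ge1$. For $\tau\ge\tau_0+L$, Lemma~\ref{lem:barrier} and~\eqref{eq:zeta} give
 \begin{displaymath}
  |z(\tau)|\le\rho M \;, \qquad |\zeta(\tau)|\le\rho M+(1-\rho)Me^{-c(\tau-\tau_0-L)} \;.
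 \end{displaymath}
 The supposition thus holds again, with $\tau_0+L+1+1/c$ in place of $\tau_0$ and $(1+\rho)M/2$ in
 place of $M$. Iteration gives the exponential bound.
\end{proof}

\begin{theorem} \label{thm:global}
 Suppose that $\rho<1$, which is the case under~\eqref{eq:rule}. There are $K,\lambda>0$, depending
 only on $\alpha$ and $\bar\eta$, such that
 \begin{equation} \label{eq:iss}
  \|\varepsilon(\tau)\|\le K\left(e^{-\lambda(\tau-\tau_0)}\|\varepsilon_{\tau_0}\|+\bar d\right) \;,
  \qquad \bar d=\sup_{s\ge\tau_0}|d(s)| \;,
 \end{equation}
 for all $\tau\ge\tau_0\ge0$, every admissible input, every epidemic and every initial function of~\eqref{eq:error}.
 In particular, with exact measurements the error of the predictor~\eqref{eq:predictor} is globally
 exponentially stable.
\end{theorem}

\begin{proof}
 Fix a solution and regard $k=Ie^z$ as a given function of time. Let $K_0,\lambda$ be as in
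 Lemma~\ref{lem:damped}, and put $q(\tau)=e^{-\lambda(\tau-\tau_0)}\|\varepsilon_{\tau_0}\|$.

 By~\eqref{eq:error_v}, the pair $(z,v)$ solves~\eqref{eq:damped} with the forcing term
 $\alpha d-(S,0)^\top$, whose norm is at most $\|\alpha\|\bar d+1$. Since $|v-w|\le1$, \eqref{eq:voc} gives
 \begin{equation} \label{eq:ball}
  \|\varepsilon_\tau\|\le K_1\big(q(\tau)+\bar d+1\big) \;, \quad \tau\ge\tau_0 \;,
 \end{equation}
 where $K_1\ge1$ depends only on $\alpha$ and $\bar\eta$. This proves~\eqref{eq:iss}, for any $K\ge2K_1$, as long as
 $q(\tau)+\bar d\ge1$.

 Let $\tau_1\ge\tau_0$ be the first time at which $q+\bar d\le1$, if there is one. Either $\tau_1=\tau_0$ or
 $q(\tau_1)+\bar d=1$. In both cases $\|\varepsilon_{\tau_1}\|\le2K_1(q(\tau_1)+\bar d)$, and~\eqref{eq:ball} gives
 $|z|\le2K_1$ from $\tau_1$ on. By~\eqref{eq:error}, $\varepsilon$ solves~\eqref{eq:damped} with the
 forcing term $f=\alpha d-(0,SI(e^z-1))^\top$, and
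 \begin{displaymath}
  \|f\|\le e^{2K_1}SI\,\|\varepsilon\|+\|\alpha\|\bar d \;, \quad \tau\ge\tau_1 \;.
 \end{displaymath}
 Since $\dot S=-SI$, we have $\int SI\,\rd\tau\le1$. Now~\eqref{eq:gron}, applied from $\tau_1$, yields
 \begin{displaymath}
  \|\varepsilon(\tau)\|\le K_0\exp\big(K_0e^{2K_1}\big)
  \Big(2K_1\big(q(\tau)+\bar d\big)+\|\alpha\|\bar d/\lambda\Big) \;, \quad \tau\ge\tau_1 \;. \qedhere
 \end{displaymath}
\end{proof}

In the original time the decay rate is at least $\lambda\beta_{\min}$. In the example, the predictor of~\cite{MC},
with the gains of~\cite{MC}, converges from every initial guess and along every epidemic.

\subsection{An exact condition}

Theorem~\ref{thm:global} gives a sufficient condition. For local stability there is an exact one,
and a small change to the predictor makes it global. The \emph{clipped predictor}
is~\eqref{eq:predictor} with the product $\hat S(t)\hat I(t)$ in the first equation replaced by
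\begin{displaymath}
 \hat S(t)\min\big\{\hat I(t),\,2e^{\bar\eta}y(t)\big\} \;.
\end{displaymath}
Modifying an observer outside the set where the true state lies is a classical
device~\cite{gauthier}. The level used here follows the measurement, which makes it integrable in time.

\begin{theorem} \label{thm:exact}
 Fix positive gains, an admissible input, an epidemic and $\lambda>0$, and let the measurements be exact. The following
 are equivalent:
 \begin{itemize}
  \item[(i)] The linear system~\eqref{eq:vertex}, with the delay $\eta(\cdot)$ produced by the input, is exponentially stable with rate $\lambda$.
  \item[(ii)] The error of the predictor~\eqref{eq:predictor} is locally exponentially stable with rate $\lambda$.
  \item[(iii)] The error of the clipped predictor is globally exponentially stable with rate $\lambda$.
 \end{itemize}
\end{theorem}

\begin{proof}
 The error of the clipped predictor obeys~\eqref{eq:error} with $d=0$ and
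 $k=\min\{Ie^z,\kappa\}$, where $\kappa=2e^{\bar\eta}I(t-h)$. Since $\ln I$ grows at a rate of at most
 $\beta_{\max}$, we have $\kappa\ge2I$. From $\frac{\rd}{\rd t}(S+I)=-\gamma I$ we get
 $\int_0^\infty\kappa\,\rd\tau\le2e^{\bar\eta}\beta_{\max}/\gamma$.

 (i)$\Rightarrow$(iii). The number $\ln(k/I)$ lies between $0$ and $z$, so $|k-I|\le\kappa|z|$. Hence
 $|kw+S(k-I)|\le2\kappa\|\varepsilon\|$, and~\eqref{eq:gron} applies with $F=0$.

 (iii)$\Rightarrow$(ii). If $K\|\varepsilon_{\tau_0}\|\le\ln2$, then $Ie^z\le2I\le\kappa$ at all later times. The two predictors
 then have the same solution.

 (ii)$\Rightarrow$(i). Multiply an initial function by $\delta$, divide the resulting solution by $\delta$, and
 let $\delta\to0$. On compact intervals the quotient converges to the solution of the linearization
 \begin{displaymath}
  \dot x=\begin{pmatrix}0&1\\-SI&-I\end{pmatrix}x+B_1x^\eta \;,
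 \end{displaymath}
 which therefore satisfies~\eqref{eq:ges}. Its first matrix differs from $C_1$ by at most $2I\le\kappa$ in norm,
 so~\eqref{eq:gron} gives (i).
\end{proof}

\subsection{Limits on the gains}

The next two results use periodic on--off inputs. Let $h>0$ and $\bar\eta=\beta_{\max}h$. For $\ell\in[0,1]$,
let $\beta(t-h_1)$ alternate between $\beta_{\max}$, for a time $(1+\ell)h$, and $\beta_{\min}$, for a
time $h$. In the time $t$, system~\eqref{eq:vertex} is periodic and has the constant delay $h$. Its
monodromy operator on $C([-h,0],\RE^2)$ is compact and depends continuously, in norm, on
$\beta_{\min}\ge0$. Hence its spectral radius is continuous in $\beta_{\min}$.

For $\beta_{\min}=0$ the state is frozen during the pause, so each period ends with a constant
history. The nonzero eigenvalues are then those of the map induced on constant histories. In
normalized variables, integration over $[0,1]$ and $[1,1+\ell]$ shows that this map is
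\begin{equation} \label{eq:mono}
 \mathcal M(\ell)=\begin{pmatrix}m_1&m_2\\-bm_2&1-b\ell^2/2\end{pmatrix} \;,
\end{equation}
where
\begin{align*}
 m_1&=1-a(1+\ell)-\tfrac12b(1+\ell)^2+\tfrac12a^2\ell^2+\tfrac13ab\ell^3+\tfrac1{24}b^2\ell^4 \;, \\
 m_2&=1+\ell-\tfrac12a\ell^2-\tfrac16b\ell^3 \;.
\end{align*}

Call a pair of positive gains \emph{locally} (\emph{globally}) \emph{robust} if, with exact measurements, the error
of~\eqref{eq:predictor} is locally (globally) exponentially stable for every
$\beta_{\min}\in(0,\beta_{\max})$, every admissible input and every epidemic.

\begin{theorem} \label{thm:sharp}
 Let $h>0$. Every locally robust pair satisfies
 \begin{equation} \label{eq:limits}
  \alpha_1\beta_{\max}h<\frac32 \qquad\text{and}\qquad \frac{\alpha_2}{\alpha_1}\beta_{\max}h<1 \;.
 \end{equation}
 Conversely, every positive value of $\alpha_1$ allowed by the first inequality is attained by a globally
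 robust pair. So is every positive value of $\alpha_2/\alpha_1$ allowed by the second.
\end{theorem}

\begin{proof}
 The converse statements follow from Theorem~\ref{thm:global} and the two parts of
 Proposition~\ref{prop:tune}. By Theorem~\ref{thm:exact}, it remains to make~\eqref{eq:vertex} unstable when
 $c\ge1$ or $a\ge3/2$.

 Let $c\ge1$ and $\beta\equiv\beta_{\max}$. We use the usual crossing argument~\cite{cooke} for
 $s^2+(as+b)e^{-s\eta}$, with $\eta$ increasing from $0$ to $1$. Write $a=\omega\sin\psi$ and
 $b=\omega^2\cos\psi$, with $\omega>0$ and $0<\psi<\pi/2$. The only possible imaginary roots are $\pm j\omega$.
 At these roots $\Real(\rd\eta/\rd s)=2/\omega^2-a^2/\omega^4>0$, so all crossings go to the right. The
 first occurs at $\eta=\psi/\omega<\tan\psi/\omega=1/c\le1$. The system is thus unstable at $\eta=1$.

 Let $c<1$ and $a\ge3/2$. Take the on--off input with $\ell=1/a$. From~\eqref{eq:mono},
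 \begin{displaymath}
  \det\big(\mathrm{Id}+\mathcal M(\ell)\big)=3-2a-c\left(\frac12+\frac{5\ell}6\right)
  +c^2\left(\frac14+\frac\ell6\right)+\frac{c^3\ell^3}{144}<0 \;.
 \end{displaymath}
 So $\mathcal M(\ell)$ has an eigenvalue below $-1$, and~\eqref{eq:vertex} is unstable for small
 $\beta_{\min}>0$.
\end{proof}

In particular, the constant $3/2$ in~\eqref{eq:rule} cannot be increased, even if only local exponential stability is required.
We next show that the clip in Theorem~\ref{thm:exact} cannot be omitted.

\begin{prop} \label{prop:diverge}
 Let $h=\beta_{\max}=1$. There are positive gains, a value $\beta_{\min}>0$ and an admissible input such that, for every epidemic
 and with exact measurements, the error of~\eqref{eq:predictor} is locally exponentially stable but is
 unbounded for some initial function.
\end{prop}

\begin{proof}
 Take the on--off input with $\ell=0$ and $\beta_{\min}=\delta$, with a pause beginning at time $0$. In the time $\tau$,
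 on-phases have length $1$ and pauses have length $\delta$. During each phase the delayed argument runs over the preceding phase.

 Say that the error \emph{has size $M>0$} at the end $\tau_0$ of an on-phase if $z(\tau_0)=M$,
 $|v(\tau_0)|\le2M$, and $|z|\le2M$ during that phase. We claim that there is $\delta_0>0$ with the following
 property. If the error has size $M$ at $\tau_0$ and the four numbers
 \begin{equation} \label{eq:four}
  \delta \;, \quad |a-2| \;, \quad |b-4| \;, \quad
  \frac1M\Big(1+\max_{[\tau_0,\tau_0+2+2\delta]}|\ln I|\Big)
 \end{equation}
 are at most $\delta_0$, then two periods later the error has a size $M'\ge1.2M$.

 It suffices to prove this conclusion for the late terms of any sequence of cases along which the
 numbers~\eqref{eq:four} tend to $0$. Put $Z=z/M$ and $V=v/M$. The growth bound for~\eqref{eq:error_v}
 shows that $Z$, $V$ and $\dot Z$ are uniformly bounded over the two periods. Hence $Z$ changes by $o(1)$
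 during a pause, and
 \begin{displaymath}
  \dot Z=V-2Z^\eta+o(1) \;, \qquad \dot V=-kV-4Z^\eta+o(1) \;.
 \end{displaymath}
 For each $\epsilon>0$, the damping $k=Ie^{MZ}$ tends uniformly to $\infty$ where $Z\ge\epsilon$, and to $0$ where
 $Z\le-\epsilon$. Let $s\in[0,1]$ denote the time elapsed in an on-phase.

 In the first on-phase, $Z^\eta\to1$ and $Z$ starts near $1$. So $V\to0$ at every small $s>0$. From then on $V\le o(1)$ and
 $\dot Z\le-2+o(1)$. The strip $|Z|\le\epsilon$ is therefore crossed in a time $O(\epsilon)$, during which
 $|V|$ grows by $O(\epsilon)$. In the limit, $(Z,V)=(1-2s,0)$ for $0<s\le1/2$, and afterwards
 $(Z,V)=(-2u-2u^2,-4u)$ with $u=s-1/2$. The phase ends at $(-3/2,-2)$, and the next pause leaves this limit
 unchanged.

 In the second on-phase, $Z^\eta\to-3/2$. The limit is $(Z,V)=(-\frac32+s+3s^2,\,-2+6s)$ until $Z$ vanishes, at
 $s_0=(\sqrt{19}-1)/6>1/3$. Shortly before $s_0$, $V$ is positive, and it stays positive. So $\dot Z\ge3-o(1)$, and the
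 strip is again crossed in a time $O(\epsilon)$. For $s>s_0$ the limit is $(Z,V)=(3(s-s_0),0)$. Thus the limit satisfies
 $|Z|\le3/2$ during this phase, and it ends at $V=0$ and $Z=(7-\sqrt{19})/2>1.3$. This proves the claim.

 Choose $(a,b)$ within $\delta_0$ of $(2,4)$, with $a<2$ and $0<b<2a$. The matrix $\mathcal M(0)$ has determinant
 $1-a+b/2<1$. Its characteristic polynomial equals $b>0$ at $1$ and $4-2a>0$ at $-1$. Its eigenvalues
 therefore lie inside the unit circle. Fix $\delta\le\delta_0$ so small that~\eqref{eq:vertex} is
 exponentially stable. Theorem~\ref{thm:exact} then gives local exponential stability.

 Finally, $|\ln I|$ grows at most
 linearly in $\tau$. If the error has a sufficiently large size $M$ at time $0$, the claim can be applied
 indefinitely, and the size after $2n$ periods is at least $1.2^nM$.
\end{proof}

\subsection{Comparison with the matrix inequalities}

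The other two vertices in~\cite{MC} are
\begin{displaymath}
 C_2=\begin{pmatrix}0&1\\0&-\bar I\end{pmatrix} \;, \qquad
 C_3=\begin{pmatrix}0&1\\-\bar I&-\bar I\end{pmatrix} \;.
\end{displaymath}
Write $|x|_R^2=x^*Rx$. The hypothesis of~\cite[Theorem~1]{MC} is that, for some real matrices $P>0$,
$R\ge0$, $W\ge0$, $P_2$ and $P_3$, the forms
\begin{multline*}
 Q_i(e_1,e_2,e_3,e_4)=2\Real e_1^*Pe_2+\bar\eta^2|e_2|_R^2+|e_1|_W^2-|e_3|_W^2-|e_1-e_4|_R^2 \\
 -|e_3-e_4|_R^2+2\Real\,(P_2e_1+P_3e_2)^*(C_ie_1+B_1e_4-e_2)
\end{multline*}
are negative definite for $i=1,2,3$. The inequality $Q_1<0$ is the standard descriptor
condition for the uniform asymptotic, hence exponential, stability of the linear system~\eqref{eq:vertex} under all
delays in $[0,\bar\eta]$; see~\cite[Ch.~3]{fridman}. Theorem~\ref{thm:exact} therefore contains the theorem of~\cite{MC},
and shows that $Q_2<0$, $Q_3<0$ and $I\le\bar I$ can be dropped. The following proposition measures how restrictive the
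inequalities are.

\begin{prop} \label{prop:lmi}
 If $Q_1<0$, then the gains are positive, $a<\sqrt2$ and $a+3c<3$. If also $Q_3<0$, then
 \begin{equation} \label{eq:Ibar}
  \bar I<\alpha_1^2+2\sqrt{\alpha_2\bar I(1+\alpha_1)} \;.
 \end{equation}
 Consequently, for fixed $\bar I>0$ and all large $\bar\eta$, the LMIs are infeasible for all gains.
\end{prop}

\begin{proof}
 Let $A_i=C_i+B_1$. If $Q_i<0$, evaluation at $(x,A_ix,x,x)$ gives $x^\top PA_ix<0$ for real $x\ne0$. In
 particular $A_1$ is Hurwitz, so the gains are positive.

 Write $\alpha_1=\omega\sin\psi$ and $\alpha_2=\omega^2\cos\psi$, with $0<\psi<\pi/2$, and put $\mu=e^{-j\psi}$.
 The matrix $C_1+\mu B_1$ has the eigenvalue $j\omega$. For a corresponding eigenvector $x$,
 \begin{displaymath}
  0>Q_1(x,j\omega x,\mu x,\mu x)=\big(\bar\eta^2\omega^2-|1-\mu|^2\big)|x|_R^2 \;.
 \end{displaymath}
 Hence $a<\bar\eta\omega<2\sin(\psi/2)<\sqrt2$. With $u=\cos(\psi/2)\in(0,1)$, we also get
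 \begin{displaymath}
  a+3c<\frac{\sin^2\psi+3\cos\psi}{u}=3-\frac{(1-u)(3+6u-4u^2-4u^3)}{u}<3 \;.
 \end{displaymath}

 For~\eqref{eq:Ibar} we use the matrix-product test of Shorten and Narendra~\cite{shorten}. Since also
 $x^\top PA_1^{-1}x<0$, the matrix $A_3+rA_1^{-1}$ is nonsingular for every $r>0$. Thus $A_1A_3$ has no
 negative eigenvalue. Its trace $\alpha_1^2-2\alpha_2-\bar I$ must then exceed
 \begin{displaymath}
  -2\sqrt{\det(A_1A_3)}=-2\sqrt{\alpha_2^2+\alpha_2\bar I(1+\alpha_1)}
  \ge-2\alpha_2-2\sqrt{\alpha_2\bar I(1+\alpha_1)} \;,
 \end{displaymath}
 which gives~\eqref{eq:Ibar}. Finally, $\alpha_1<\sqrt2/\bar\eta$ and $\alpha_2<\sqrt2/\bar\eta^2$, so the
 right-hand side of~\eqref{eq:Ibar} tends to $0$ as $\bar\eta\to\infty$.
\end{proof}

Consider any gains that the LMIs certify locally for a bound $\bar\eta$. By Theorem~\ref{thm:exact}, they make the clipped predictor globally
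exponentially stable for $\beta_{\max}h\le\bar\eta$. By Proposition~\ref{prop:lmi} and Theorem~\ref{thm:global}, they do the same for
the unmodified predictor when $\beta_{\max}h\le\bar\eta/2$. For the gains of the example, \eqref{eq:Ibar} fails as soon as
$\bar I\ge0.05$, whatever the delay. Theorem~\ref{thm:global} applies to these gains at every level of infection, for $h\le25$ days.

\section{On the effect of measurement errors} \label{sec:noise}

Underreporting is modeled in~\cite{MC} by $m(t)\in[1-\delta,1]$, and the error is shown there to be
ultimately bounded when $\delta$ is small. When $\rho<1$, estimate~\eqref{eq:iss} gives the ultimate bound
$K\ln\frac1{1-\delta}$ for every $\delta<1$ and every initial guess. For the susceptible fraction more is true: in the long run only the
fluctuation of the reporting rate matters.

\begin{prop} \label{prop:noise}
 Let $\rho<1$, and let $K_0,\lambda$ be as in Lemma~\ref{lem:damped}. For every constant $d_*$, every
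 solution of~\eqref{eq:error} satisfies
 \begin{displaymath}
  \limsup_{\tau\to\infty}\big\|(z(\tau)-d_*,\,w(\tau))\big\|
  \le\frac{K_0\|\alpha\|}{\lambda}\limsup_{\tau\to\infty}|d(\tau)-d_*| \;.
 \end{displaymath}
 In particular, if $m(t)\to m_\infty>0$, then $\hat S(t)-S(t+h_1)\to0$ and $\hat I(t)/I(t+h_1)\to m_\infty$.
\end{prop}

\begin{proof}
 The pair $(z-d_*,w)$ solves~\eqref{eq:damped} with $k=Ie^z$ and the forcing term
 $\alpha(d-d_*)-(0,SI(e^z-1))^\top$. By Theorem~\ref{thm:global}, $z$ is bounded. The second part of the forcing term is
 therefore integrable, and its contribution to~\eqref{eq:voc} tends to $0$. The first part gives the stated bound.
 For the last assertion, take $d_*=\ln m_\infty$.
\end{proof}

In the example, if only one case in ten is reported, the predicted susceptible fraction is still
asymptotically exact.

\section{Conclusions}

Under the tuning rule~\eqref{eq:rule}, which can be met for any delay, the predictor of Mondi\'e and Casta\~nos
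converges globally and exponentially, and its error under misreporting is bounded linearly in $\sup|\ln m|$. Its
local exponential stability is decided by one linear system that does not involve the epidemic.
That system also decides the global exponential stability of the clipped predictor, though not of the original one.

Several questions remain. We do not claim that $\rho<1$ is necessary for global stability of the
unmodified predictor, and we have not decided whether the LMIs imply it up to their full delay bound.
The constant $K$ produced by the proof is far from optimal. A sharper transient bound would be needed to
turn~\eqref{eq:iss} into a useful guarantee on hospital occupancy in closed loop.

\end{document}
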